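# Nested Coresets of Linear Size for Vertical Federated Learning: Regularized Regressions with Joining Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), a coreset is a set of records that all clients must disclose. Suppose that clients join one at a time, each bringing new features for the same records. A disclosure cannot be undone, and a single new feature can invalidate the whole coreset. We ask how many records must be disclosed in total if an $\varepsilon$-coreset is to be available after every arrival. We give one randomized algorithm whose output is always valid. Its expected total is $O((1+\sum_j sd_j)/\varepsilon^2)$ for ridge regression, where $sd_j$ is the statistical dimension of client $j$. With $d$ features so far, the total is $O(d/\varepsilon^2)$ for any sum of seminorms, and $O(\mu^2d/\varepsilon^2)$ for regularized logistic regression on $\mu$-complex data. No bound has a logarithmic factor or a factor for the number of clients. The first two are optimal in the worst case even when all clients are known in advance. Deterministic algorithms need $\Omega(d^2)$ records.

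## 1. Introduction

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let $y\in\mathbb R^n$ hold the labels. We consider objectives $F(q)=\sum_i\ell_i(q)+\mathrm{pen}(q)$ with nonnegative losses and a nonnegative penalty. For $\lambda>0$, the two main examples are

$$\mathsf{ClassLoss}(q)=\sum_{i=1}^n\ln\big(1+e^{-y_ix_i^\top q}\big)+\lambda\|q\|_1,\qquad \mathsf{RegLoss}(q)=\sum_{i=1}^n(x_i^\top q-y_i)^2+\lambda\|q\|_2^2 .$$

In VFL, the columns of $X$ are split into blocks $X^{(1)},\dots,X^{(T)}$, one per client. Following Shit et al. (2025), we call the two training problems VRLog and VRLR.

Those authors form a coreset as a union of batches, one per client, and measure its size by a sum of local statistical dimensions. This additive form suggests a question. If a client joins late, can the federation keep the records it has already opened and pay only for the newcomer's share?

**Definition 1.1 (Coreset at time $t$).** A vector $w\in\mathbb R^n_{\ge0}$ is an $\varepsilon$-coreset at time $t$ if
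$$\Big|\sum_i(w_i-1)\ell_i(q)\Big|\le\varepsilon F(q)$$
for every model $q$ that uses only the features of clients $1,\dots,t$.

**Definition 1.2 (Nested coresets).** The dataset is fixed in advance and revealed one client at a time. The labels arrive with the first client. At time $t$, the algorithm outputs a set of *opened* points $S_t\supseteq S_{t-1}$ and an $\varepsilon$-coreset at time $t$ supported on $S_t$. Its cost is $|S_t|$. The weights may change freely over time.

Rebuilding at every arrival can cost a factor $T$. Rebuilding only when the dimension doubles does not work, because the coreset would have to serve features that have not yet been seen. Independent samples can often be reused, but by coupon collecting they need $\Omega(d\log d)$ points. Our contributions are as follows, where $d_t$ is the number of features at time $t$.

- We give a single rule for all losses (Algorithm 1). While the opened points cannot be reweighted into a coreset, it samples a new point from the dual certificate of this failure.
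- For any sum of seminorms, including least absolute deviations, $\mathbb E|S_t|=O(d_t/\varepsilon^2)$ (Theorem 5.1). For VRLog, $\mathbb E|S_t|=O(\mu_t^2d_t/\varepsilon^2)$ (Corollary 5.2).
- For VRLR, $\mathbb E|S_t|=O\big((1+\sum_{j\le t}sd(X^{(j)},\lambda))/\varepsilon^2\big)$ (Theorem 6.1).
- The seminorm and ridge bounds are optimal in both the dimension and $\varepsilon$. Deterministic algorithms need $\Omega(d^2)$ points, as do randomized ones if features may be designed after seeing the sample (Section 7).

## 2. Model and Preliminaries

**Notations:** We write $\mathbf 1$ for the all-ones vector and $a\circ b$ for the entrywise product. The vectors $g^+$, $g^-$ and $|g|$ are the entrywise positive part, negative part and absolute value. The matrix $X_t$ consists of the first $t$ blocks. The support function of a convex set $K$ is $h_K$. Throughout, $\varepsilon\in(0,1)$, and $C,C_0,C_1,\dots$ are absolute constants.

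### 2.1. Coresets

The *profile* of a model $q$ with $F(q)>0$ is the vector $(\ell_i(q)/F(q))_{i\le n}$. Let $\mathcal P_t$ be the closed convex hull of the profiles available at time $t$ and their negatives. These sets are compact and increase with $t$. A vector $w\ge 0$ is an $\varepsilon$-coreset at time $t$ exactly when $\max_{g\in\mathcal P_t}\langle g,\mathbf 1-w\rangle\le\varepsilon$. By the minimax theorem, for every $S\subseteq[n]$,

$$\inf_{w\ge0,\ \mathrm{supp}(w)\subseteq S}\ \max_{g\in\mathcal P_t}\langle g,\mathbf 1-w\rangle=\max\{\langle g,\mathbf 1\rangle: g\in\mathcal P_t,\ g\le0\text{ on }S\}.\tag{1}$$

We use two data parameters.

- The statistical dimension is $sd(X,\lambda)=\mathrm{tr}\big(XX^\top(XX^\top+\lambda I)^{-1}\big)$.
- For VRLog, let $Z_t$ be $X_t$ with row $i$ multiplied by $-y_i$, and let $\hat Z_t$ be $Z_t$ with the rows of $\lambda I$ appended. Then $\mu_t=\sup_{q\neq0}\|(\hat Z_tq)^+\|_1/\|(\hat Z_tq)^-\|_1$. This is the $\mu$-complexity of Munteanu et al. (2018), in the regularized form of Shit et al. (2025).

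### 2.2. Federated Learning

We count opened records. The clients present may compute jointly to select them, and we do not bound the communication of that computation.

Local scores would not suffice. Let two clients hold the columns $R\mathbf 1$ and $R(\mathbf 1-2e_1)$, with $y=0$. All local ridge leverage scores are equal and at most $1/n$. Yet at $q=(1,-1)$, point $1$ carries the fraction $4R^2/(4R^2+2\lambda)$ of the objective. For large $R$ and $n$, this contradicts Lemma 6.2 of Shit et al. (2025), which would bound the fraction by $4/n$. We therefore use their definitions but none of their theorems.

## 3. Related Work

Huang et al. (2022) introduced coresets for VFL, and Shit et al. (2025) studied the effect of regularization. Both fix the set of clients.

For a fixed dataset, $O(d/\varepsilon^2)$ points suffice for squared losses (Batson et al., 2012) and for absolute losses (Reis & Rothvoss, 2026). For general seminorms, Jambulapati et al. (2023) obtain $O(d\log(d/\varepsilon)\log^{2.5}d/\varepsilon^2)$. For logistic regression, Mai et al. (2021) obtain $\tilde O(\mu^2d/\varepsilon^2)$, and Munteanu & Omlor (2024) obtain $\tilde O(\mu d/\varepsilon^2)$. Compared with the latter, our logistic bound has no logarithms but has an extra factor $\mu$.

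Closest to our question are Arras et al. (2019) and Migliorati (2019). They reuse samples for least squares over growing spaces and need order $d\log d$ points at constant accuracy. In online row sampling (Cohen et al., 2016; Goranci et al., 2026), the points arrive and the features stay fixed, which is a different problem.

Several ingredients below are borrowed.

- Sampling from a violated constraint goes back to Pitt (1985). Exponential clocks are used for rounding by Buchbinder et al. (2013).
- Lemma 4.4 follows the online barrier method of Cohen et al. (2016).
- The use of the volume left after Minkowski subtraction is due to Reis & Rothvoss (2026). We apply it to general convex bodies in place of segments, and claim no priority for the resulting offline bound.
- Our third potential is, up to sign and normalization, the universal barrier of Nesterov & Nemirovskii (1994).
- The covering step in Lemma 4.5 is in the spirit of Maurey's empirical method.

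## 4. Nested Coreset Construction in VFL

**Algorithm 1** Update when client $t$ joins

**Input:** the set $S=S_{t-1}$, with $S_0=\emptyset$, and the accuracy $\varepsilon$.

1. **While** some $g\in\mathcal P_t$ satisfies $g\le0$ on $S$ and $\langle g,\mathbf 1\rangle\ge\varepsilon$: draw $i$ with probability $g_i^+/\|g^+\|_1$, and add it to $S$.
2. **Return** $S_t=S$ and an $\varepsilon$-coreset supported on it.

**Algorithm Overview:** We call the vector $g$ in step 1 a *certificate*. Every draw opens a new point, so the loop ends. By (1), the coreset in step 2 then exists. The output is thus always valid, and only its size needs analysis. There are two difficulties.

**P1:** A point is drawn to repair the present objective, so it is unclear why it should help with features that arrive later.

**P2:** A certificate has total mass at least $\varepsilon$, but its positive part may have mass of order one. Comparing it with an ordinary coreset then credits only an $\varepsilon$ fraction of the draws, which gives $\varepsilon^{-3}$.

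We handle both with a *witness*: a coreset for the final data that appears only in the analysis. It is built from the same randomness as the algorithm, which resolves P1. It also preserves a constant fraction of the $\ell_1$ norm of every certificate, which resolves P2.

**Definition 4.1 (System).** A system consists of functions $f_1,\dots,f_n$ and $G$ on some $\mathbb R^D$, of one of three kinds. Each kind has a potential $\Phi$.

| Kind | $f_i$ | $G$ | $\Phi(h)$ |
|---|---|---|---|
| N | seminorms | a norm | $\ln\mathrm{vol}\,K(h)$ |
| Q | squares of linear forms | a positive definite quadratic form | $\ln\det h$ if $h\succ0$, otherwise $-\infty$ |
| L | linear forms | a norm | $-\ln\int e^{-h(q)}\,dq$ |

Here $K(h)=\{v:\langle v,q\rangle\le h(q)\text{ for all }q\}$. The argument $h$ ranges over the functions $G+\sum_i(\beta_i|f_i|+\beta_i'f_i)$ with $\beta_i\ge0$ and $\beta'_i\in\mathbb R$. The *budget* of the system is $\Phi(G+\sum_i|f_i|)-\Phi(G)$.

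If $G$ has a kernel on which all $f_i$ vanish, we pass to the quotient. *Weighting* a system by $w\ge0$ replaces each $f_i$ by $w_if_i$ and keeps $G$.

**Definition 4.2 (Family).** A family is a finite list of systems indexed by the same $n$ points. It defines
$$\|a\|_*=\max_{\text{systems}}\ \sup_{q\ne0}\frac{|\sum_ia_if_i(q)|}{G(q)},\qquad \mathcal G=\{g\in\mathbb R^n:\langle g,a\rangle\le\|a\|_*\text{ for all }a\}.$$
It has *dimension at most* $s\ge1$ if the following holds for every $w\ge0$ with $\|w-\mathbf 1\|_*\le1$: each system satisfies $\sum_iw_i|f_i|\le2G$, and the budgets of the $w$-weighted systems sum to at most $s$.

**Theorem 4.3 (Nested coresets).** Suppose that $\mathcal P_t\subseteq\kappa\mathcal G$ for some $\kappa\ge1$ and a fixed family of dimension at most $s$. Then Algorithm 1 satisfies $\mathbb E|S_t|=O(\kappa^2s/\varepsilon^2)$.

The proof uses three lemmas, which are proved in Appendix A.

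A *pass* visits the points in order. At point $i$, it chooses $\pi_i\in\{0\}\cup\{1,\frac12,\frac14,\dots\}$ based on the earlier outcomes. It sets $a_i=1/\pi_i$ with probability $\pi_i$, and $a_i=0$ otherwise.

**Lemma 4.4.** Take finitely many systems, with budgets $b_k$ and accuracies $\delta_k\in(0,1]$. There is a pass with $\mathbb E|\mathrm{supp}(a)|\le C_1\sum_kb_k/\delta_k^2$ such that, for every outcome, system $k$ satisfies
$$\Big|\sum_i(a_i-1)f_i\Big|\le\delta_k\Big(G+\sum_i|f_i|\Big).$$

Certificates may span a space of dimension much larger than $s$. The next lemma shows that their absolute values still have a small budget.

**Lemma 4.5.** Fix a family of dimension at most $s$. Let $w\ge0$ satisfy $\|w-\mathbf 1\|_*\le1$ and have support $J$ of size $m$. For every $\alpha>0$, there is a norm $H$ on $\mathbb R^J$ such that:

1. $H((w\circ g)_J)\le\alpha$ for all $g\in\mathcal G$.
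2. The system of kind N with functions $u\mapsto|u_i|$, $i\in J$, and norm $H$ has budget at most $C_2m^{3/4}s^{1/4}\alpha^{-1/2}$.

**Lemma 4.6 (Witness).** Fix a family of dimension at most $s$, and let $\eta\in(0,1)$. Let $E_1,\dots,E_n$ be independent exponential variables of mean one. There is a vector $w^*\ge0$, depending on $E$, with $\mathbb E\langle w^*,E\rangle=O(s/\eta^2)$, such that always
$$\|w^*-\mathbf 1\|_*\le\eta\qquad\text{and}\qquad\langle w^*,|g|\rangle\ge\tfrac12\|g\|_1-\eta\quad\text{for all }g\in\mathcal G .$$

*Proof of Theorem 4.3.* We generate the algorithm's draws from the clocks $E$. Start with $P=0\in\mathbb R^n$, and let $p^k$ be the distribution of the $k$-th draw. Set
$$\theta_k=\min_{i:\,p_i^k>0}\frac{E_i-P_i}{p_i^k},$$
open the minimizing point, and add $\theta_kp^k$ to $P$. Then $P\le E$ at all times.

By memorylessness, given the past, the residuals $E_i-P_i$ of the unopened points are independent exponentials of mean one. Since $p^k$ vanishes on the opened points, the new point has law $p^k$, and $\theta_k$ has conditional mean one. Summing over all draws up to time $t$ gives $\mathbb E|S_t|=\mathbb E\sum_k\theta_k$.

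Take $w^*$ from Lemma 4.6, with the same clocks and $\eta=\varepsilon/(2\kappa)$. Every certificate used up to time $t$ lies in $\mathcal P_t$. It therefore equals $\kappa g$ for some $g\in\mathcal G$ with $\langle g,\mathbf 1\rangle\ge2\eta$. Hence $\langle w^*,g\rangle\ge\eta$, and
$$2\langle w^*,g^+\rangle=\langle w^*,|g|\rangle+\langle w^*,g\rangle\ge\tfrac12\|g\|_1\ge\tfrac12\|g^+\|_1 .$$
So $\langle w^*,p^k\rangle\ge\frac14$ for every draw. For every outcome of the clocks,
$$\sum_k\theta_k\le4\sum_k\theta_k\langle w^*,p^k\rangle=4\langle w^*,P\rangle\le4\langle w^*,E\rangle .$$
Taking expectations completes the proof. ∎

The proof does not use how the certificates are chosen. Clients of a fixed dataset may therefore also leave and return, in an order that depends on the opened points. The bound for the full dataset still applies.

## 5. Nested Coresets for VRLog

We first treat a wider class of losses.

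**Theorem 5.1.** Suppose that at time $t$ the losses are $\ell_i(q)=N_i(q,1)+v_i(q,1)$, where $N_i$ is a seminorm on $\mathbb R^{d_t+1}$ and $v_i$ is a linear form with $|v_i|\le N_i$. Let $\kappa\ge1$ satisfy $\sum_iN_i(q,1)\le\kappa F(q)$ for all $q$. Then
$$\mathbb E|S_t|=O(\kappa^2d_t/\varepsilon^2).$$
In particular, if all $v_i=0$, then $\mathbb E|S_t|=O(d_t/\varepsilon^2)$ for any penalty.

The case $v_i=0$ includes least absolute deviations, as well as the expected absolute loss when clients drop out at random. The hinge, quantile and logistic losses use the linear term.

**Corollary 5.2 (Nested coresets for VRLog).** For $\mathsf{ClassLoss}$, Algorithm 1 returns an $\varepsilon$-coreset at every time $t$, and
$$\mathbb E|S_t|=O\Big(\frac{d_t}{\varepsilon^2}\Big(1+\min\Big\{\mu_t,\ \frac{\|Z_t^\top\mathbf 1\|_\infty}{\lambda}\Big\}\Big)^2\Big).$$

Both proofs are in Appendix B. The algorithm does not need to know $\mu_t$. We make no polynomial-time claim for finding certificates for the losses of this section.

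## 6. Nested Coresets for VRLR

For ridge regression, the total is bounded by charging each client its own statistical dimension.

**Theorem 6.1 (Nested coresets for VRLR).** For $\mathsf{RegLoss}$, Algorithm 1 returns an $\varepsilon$-coreset at every time $t$, and
$$\mathbb E|S_t|\le\frac{C\,(1+sd(X_t,\lambda))}{\varepsilon^2}\le\frac{C}{\varepsilon^2}\Big(1+\sum_{j\le t}sd(X^{(j)},\lambda)\Big).$$
Both steps of the algorithm are semidefinite programs of polynomial size.

The proof is in Appendix C. It makes no assumption on the correlations between clients.

## 7. Lower Bounds

The proofs for this section are in Appendix D. The first bound follows from a known result and needs no late clients.

**Proposition 7.1.** Let $d^{-1/2}<\varepsilon\le1/10$. For least absolute deviations, and for ridge regression with $\lambda\le1/d$, some datasets have no $\varepsilon$-coreset with fewer than $\Omega(d/\varepsilon^2)$ points.

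Since $sd(X,\lambda)\le d$, Theorem 6.1 and the seminorm case of Theorem 5.1 are tight.

Offline, optimal coresets can be chosen deterministically. Nested ones cannot.

**Theorem 7.2.** Let $\varepsilon\le1/2$ and $\lambda\le1$. Suppose that the first client has $k$ features and each later client has one. For every deterministic algorithm, some dataset forces $|S_T|\ge k(T-1)/10$. This holds for VRLR, for least absolute deviations, and for VRLog with $Z_T^\top\mathbf 1=0$. It also holds for randomized algorithms if new features may depend on the opened set.

For $k=T$, this bound is $\Omega(d^2)$. At constant accuracy, Algorithm 1 opens $O(d)$ points in expectation on each such fixed dataset.

## Conclusion

For ridge regression and sums of seminorms, not knowing the future clients changes the worst-case coreset size by only a constant factor. This requires random sampling and features that are fixed independently of the sample. We leave open a log-free logistic bound that is linear in $\mu$, efficient certificates beyond ridge regression, and the communication needed to compute certificates.

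## References

- Andoni, A., Krauthgamer, R., Woodruff, D. The sketching complexity of graph cuts. arXiv:1403.7058, 2014.
- Arras, B., Bachmayr, M., Cohen, A. Sequential sampling for optimal weighted least squares approximations in hierarchical spaces. *SIAM J. Math. Data Sci.*, 2019.
- Batson, J., Spielman, D., Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- Borell, C. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.
- Buchbinder, N., Naor, J., Schwartz, R. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.
- Cohen, M., Musco, C., Pachocki, J. Online row sampling. arXiv:1604.05448, 2016.
- Goranci, G., Kyng, R., Probst Gutenberg, M., Zhao, Y., Zöcklein, G. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
- Huang, L., Li, Z., Sun, J., Zhao, H. Coresets for vertical federated learning: Regularized linear regression and k-means clustering. *NeurIPS*, 2022.
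- Jambulapati, A., Lee, J., Liu, Y., Sidford, A. Sparsifying sums of norms. *FOCS*, 2023.
- Mai, T., Musco, C., Rao, A. Coresets for classification: Simplified and strengthened. *NeurIPS*, 2021.
- Migliorati, G. Adaptive approximation by optimal weighted least-squares methods. *SIAM J. Numer. Anal.*, 2019.
- Munteanu, A., Omlor, S. Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. *ICML*, 2024.
- Munteanu, A., Schwiegelshohn, C., Sohler, C., Woodruff, D. On coresets for logistic regression. *NeurIPS*, 2018.
- Nesterov, Y., Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- Pitt, L. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.
- Reis, V., Rothvoss, T. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
- Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
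- Shit, S., Chadha, G. K., Kumar, S., Chatterjee, B. Improved coresets for vertical federated learning: Regularized linear and logistic regressions. *ICML*, 2025.

# Appendix

## A. Proofs for Section 4

We use three classical facts. For the first two, see Schneider (2014).

- **Brunn–Minkowski.** The function $\ln\mathrm{vol}$ is concave under Minkowski combinations.
- **Mixed volumes.** For compact convex sets $K,L$ and $t\ge0$, the volume of $K+tL$ is a polynomial in $t$ with nonnegative coefficients. Its linear coefficient $\Sigma(K,L)$ is continuous in $K$. If $K$ is a full-dimensional polytope with facets $\Gamma$ and outer unit normals $\nu_\Gamma$, then $\Sigma(K,L)=\sum_\Gamma\mathrm{vol}_{D-1}(\Gamma)\,h_L(\nu_\Gamma)$.
- **Moment comparison** (Borell, 1974). Under a log-concave probability measure, every linear form $f$ satisfies $\mathbb E|f|^j\le(Cj\,\mathbb E|f|)^j$ for all $j\ge1$.

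Each potential $\Phi$ is nondecreasing in $h$. It is also concave, by Brunn–Minkowski for kind N, concavity of $\ln\det$ for kind Q, and Hölder's inequality for kind L.

Moreover, $\Phi(h)>-\infty$ implies $h\ge0$. For kind N, the set $K(h)$ is symmetric, convex and nonempty, so it contains $0$. For kind Q, this holds by definition. For kind L, a negative value of $h$ makes $h$ negative on an open cone, and the integral diverges.

### A.1. Proof of Lemma 4.4

The next inequality is classical. We include its proof.

**Lemma A.1.** Let $K$ be a convex body, let $L\ni0$ be compact and convex, and let $t\ge0$. Then
$$\mathrm{vol}\{v:v+tL\subseteq K\}\ge\mathrm{vol}\,K-t\,\Sigma(K,L).$$

*Proof.* By approximation from inside, we may assume that $K$ is a polytope. For each facet $\Gamma$, fix $l_\Gamma\in L$ maximizing $\langle\cdot,\nu_\Gamma\rangle$.

Suppose that $v\in K$ and $v+tL\not\subseteq K$. Let $\tau<t$ be maximal with $v+\tau L\subseteq K$. Some facet satisfies $\langle v,\nu_\Gamma\rangle+\tau h_L(\nu_\Gamma)=h_K(\nu_\Gamma)$, and then $v+\tau l_\Gamma\in\Gamma$. Hence $v$ lies in the prism $\Gamma-[0,t]\,l_\Gamma$. The volumes of these prisms sum to $t\,\Sigma(K,L)$. ∎

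**Lemma A.2.** In any system, let $\Phi(h)>-\infty$, let $f$ be one of the $f_i$, and put $\gamma=\Phi(h+|f|)-\Phi(h)$. There is a number $r$ with $|r|\le\gamma$ such that
$$\Phi(h+|f|+tf)\ge\Phi(h)+\gamma+rt-C_0\gamma^2t^2\qquad\text{whenever }C_0\gamma|t|\le1 .$$

*Proof.* **Kinds N and Q.** Here $f\ge0$. Put $\varphi(t)=\Phi(h+f+tf)$. We claim that for some $r\ge0$,
$$\varphi(t)\ge\varphi(0)+\ln(1+rt)\qquad\text{whenever }1+rt>0.\tag{2}$$
For kind Q, this holds with equality by the matrix determinant lemma.

For kind N, let $K=K(h+f)$ and $L=K(f)$, so that $f=h_L$. Take $r=\Sigma(K,L)/\mathrm{vol}\,K$. If $t\ge0$, then $K(h+f+tf)$ contains $K+tL$, and the mixed volume expansion gives (2). If $t<0$, it contains $\{v:v+|t|L\subseteq K\}$, and Lemma A.1 gives (2).

The function $\varphi$ is concave, and (2) forces its supergradient at $0$ to equal $r$. Thus $r\le\varphi(0)-\varphi(-1)=\gamma$. Now use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$.

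**Kind L.** The function $h+|f|$ is convex, so the probability measure proportional to $e^{-h-|f|}$ is log-concave. Under this measure, $\mathbb Ee^{|f|}=e^\gamma$, so $\mathbb E|f|\le\gamma$ by Jensen's inequality. Put $r=\mathbb Ef$. Moment comparison and $j^j\le e^jj!$ give
$$\ln\mathbb Ee^{-tf}\le\mathbb Ee^{-tf}-1\le-rt+\sum_{j\ge2}(Ce\gamma|t|)^j\le-rt+C_0\gamma^2t^2$$
for a large enough $C_0$. Finally, $\Phi(h+|f|+tf)=\Phi(h)+\gamma-\ln\mathbb Ee^{-tf}$. ∎

*Proof of Lemma 4.4.* For each system $k$ and each sign $\sigma\in\{\pm1\}$, track
$$h_i^{k,\sigma}=G+\sum_{l\le i}\Big(|f_l|+\sigma\,\frac{a_l-1}{\delta_k}\,f_l\Big).$$
We keep all their potentials finite. At point $i$, let
$$\gamma_i^{k,\sigma}=\Phi(h_{i-1}^{k,\sigma}+|f_i|)-\Phi(h_{i-1}^{k,\sigma}),\qquad \rho_i=\min\Big\{1,\ 2C_0\sum_{k,\sigma}\gamma_i^{k,\sigma}/\delta_k^2\Big\}.$$
Let $\pi_i$ be $\rho_i$ rounded up to a power of two, with $\pi_i=0$ if $\rho_i=0$.

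Fix $k$ and $\sigma$, and write $\gamma=\gamma_i^{k,\sigma}$ and $t=\sigma(a_i-1)/\delta_k$. There are three cases.

- If $\pi_i=1$, then $t=0$ and the potential rises by $\gamma$.
- If $\pi_i=0$, then $\gamma=0$, and by Lemma A.2 the potential does not fall.
- Otherwise, $\pi_i\ge2C_0\gamma/\delta_k^2$. Since $|t|\le1/(\pi_i\delta_k)$, Lemma A.2 applies to both outcomes. Also $\mathbb Et=0$ and $\mathbb Et^2\le1/(\pi_i\delta_k^2)$.

In every case, the potential stays finite and rises by at least $\gamma/2$ in conditional expectation.

Finiteness at the end gives $h_n^{k,\pm}\ge0$, which is the claimed error bound. By concavity,
$$\Phi(h_n^{k,+})+\Phi(h_n^{k,-})\le2\Phi\Big(G+\sum_i|f_i|\Big)=2\Phi(G)+2b_k .$$
Hence $\mathbb E\sum_{i,\sigma}\gamma_i^{k,\sigma}\le4b_k$. Since $\pi_i\le2\rho_i$, we get $\mathbb E\sum_i\pi_i\le16C_0\sum_kb_k/\delta_k^2$. ∎

### A.2. Proof of Lemma 4.5

For $a\in\mathbb R^J$, write $\|a\|_w=\|w\circ a\|_*$, extending $a$ by zeros. We first show that for every $\xi>0$, the cube $B=[-1,1]^J$ has a $\xi$-net $\mathcal N\subset\mathbb R^J$ in this seminorm with
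$$\ln|\mathcal N|\le C\sqrt{sm}/\xi.\tag{3}$$

**Vertices.** Let $e\in\{0,1\}^J$. Then $\|e\|_w\le2$, so $\{0\}$ is a $\xi$-net for these vectors when $\xi\ge2$.

For $\xi<2$, apply Lemma 4.4 to the $w$-weighted systems restricted to the support of $e$, with accuracy $\xi/3$. By monotonicity, their budgets sum to at most $s$. The output is a nonnegative integer vector $a$ with
$$\|a-e\|_w\le\xi,\qquad \mathbb E|\mathrm{supp}(a)|\le9C_1s/\xi^2,\qquad \mathbb E\|a\|_1\le m .$$
By Markov's inequality, some outcome has at most $k=27C_1s/\xi^2$ nonzero entries and sum at most $3m$. The number of such integer vectors is at most
$$\sum_{j\le k}\binom mj\binom{3m}j\le\sum_{j\le2k}\binom{4m}j\le\exp\big(2\sqrt{8mk}\big).$$
The last step uses $\sum_{j\le x}\binom Mj\le(eM/x)^x\le e^{2\sqrt{Mx}}$ when $0<x\le M$, and the bound $2^M$ when $x>M$. So $\{0,1\}^J$ has nets that satisfy (3).

**Solid cube.** Write a point of $[0,1]^J$ as $\sum_{j\ge1}2^{-j}e^{(j)}$ with $e^{(j)}\in\{0,1\}^J$. Approximate $e^{(j)}$ within $(3/2)^j\xi$, using the net $\{0\}$ for all large $j$. The total error is at most $3\xi$, and the logarithms of the net sizes are bounded by a geometric series. Since $B=2[0,1]^J-\mathbf 1$, this proves (3) after adjusting $C$.

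**Volume.** Take $\xi=\alpha^{1/2}(s/m)^{1/4}$ and
$$A=\{a\in\mathbb R^J:\|a\|_w\le1,\ \|a\|_\infty\le R\},$$
with $R$ large enough that $B\subseteq\mathcal N+\xi A$. Let $H=\alpha h_A$.

For $g\in\mathcal G$ and $a\in A$, we have $\langle w\circ g,a\rangle\le\|a\|_w\le1$. This proves part 1.

For part 2, note that $K(H)=\alpha A$ and $K(H+\|\cdot\|_1)=\alpha A+B\subseteq\mathcal N+(\alpha+\xi)A$. The budget is therefore at most
$$\ln|\mathcal N|+m\ln(1+\xi/\alpha)\le\frac{C\sqrt{sm}}{\xi}+\frac{m\xi}{\alpha}\le C_2m^{3/4}s^{1/4}\alpha^{-1/2}.\qquad∎$$

### A.3. Proof of Lemma 4.6

Let $m_0=C_4s/\eta^2$. For $k\ge1$, set
$$m_k=2^km_0,\qquad\delta_k=C_3\sqrt{s/m_k},\qquad c_k=2^{-k/8}/25,\qquad\alpha_k=\delta_k/c_k^4 .$$
Choose $C_3$ so that $C_1/C_3^2+C_1C_2/\sqrt{C_3}\le\frac12$. The sequences $\delta_k$ and $c_k\alpha_k$ decay geometrically, with ratios $2^{-1/2}$ and $2^{-1/8}$. For $C_4$ large enough, we thus have
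$$\sum_{k\ge1}3\delta_k\le\eta,\qquad\sum_{k\ge1}c_k\alpha_k\le\eta,\qquad\sum_{k\ge1}c_k\le\tfrac12 .\tag{4}$$

**Construction.** Fix $\bar k\ge0$ with $m_{\bar k}\ge n$, and let $w^{\bar k}=\mathbf 1$. For $k=\bar k,\dots,1$, run one pass of Lemma 4.4 on the support of $w^k$, with the following systems together:

- the $w^k$-weighted systems of the family, with accuracy $\delta_k$;
- the system of Lemma 4.5 for $w^k$ and $\alpha_k$, with accuracy $c_k$.

If the pass outputs $a$, put $w^{k-1}=a\circ w^k$. Finally, let $w^*=w^0$.

**Accuracy.** Lemma 4.4 gives $\|w^{k-1}-w^k\|_*\le3\delta_k$. By (4) and induction, every $w^k$ satisfies $\|w^k-\mathbf 1\|_*\le\eta$. So Definition 4.2 and Lemma 4.5 apply in every round.

For $g\in\mathcal G$, evaluate the extra system at $u=w^k\circ g$. This gives
$$\langle w^{k-1},|g|\rangle\ge(1-c_k)\langle w^k,|g|\rangle-c_k\alpha_k .$$
Iterating and using (4) yields $\langle w^*,|g|\rangle\ge\frac12\|g\|_1-\eta$.

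**Size.** Let $M_k=|\mathrm{supp}(w^k)|$. If $\mathbb EM_k\le m_k$, then Lemmas 4.4 and 4.5 and Jensen's inequality give
$$\mathbb EM_{k-1}\le\frac{C_1s}{\delta_k^2}+\frac{C_1C_2\,m_k^{3/4}s^{1/4}}{\alpha_k^{1/2}c_k^2}=\Big(\frac{C_1}{C_3^2}+\frac{C_1C_2}{\sqrt{C_3}}\Big)m_k\le m_{k-1}.$$
Since $M_{\bar k}=n\le m_{\bar k}$, we get $\mathbb EM_0\le m_0$.

**Clocks.** We take all the coins from the independent uniform variables $U_i=1-e^{-E_i}$. When a point of current weight $w_i$ is to be kept with probability $\pi$, we keep it exactly when $U_i<\pi/w_i$. By induction, given all decisions so far, the $U_i$ remain independent, and $U_i$ is uniform on $[0,1/w_i)$ for each surviving point. So the passes have the required law.

Let $x=1/w_i^*\le1$ for a point that survives to the end. By convexity of $u\mapsto-\ln(1-u)$,
$$\mathbb E[E_i\mid\text{all decisions}]=\int_0^1-\ln(1-xu)\,du\le x\int_0^1-\ln(1-u)\,du=x .$$
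Hence $\mathbb E\langle w^*,E\rangle\le\mathbb EM_0\le m_0$. ∎

## B. Proofs for VRLog

### B.1. Proof of Theorem 5.1

Let $G=\sum_iN_i$. Use two systems: $(N_i)$ with $G$, of kind N, and $(v_i)$ with $G$, of kind L.

If $w\ge0$ and $\|w-\mathbf 1\|_*\le1$, then $\sum_iw_i|v_i|\le\sum_iw_iN_i\le2G$. Each weighted budget is then at most $\Phi(3G)-\Phi(G)\le(d_t+1)\ln3$. So the family has dimension $O(d_t)$.

For every $a\in\mathbb R^n$ and every model $q$,
$$\Big|\sum_ia_i\ell_i(q)\Big|\le2\|a\|_*\,G(q,1)\le2\kappa\|a\|_*F(q).$$
Thus $\mathcal P_t\subseteq2\kappa\mathcal G$, and Theorem 4.3 applies. ∎

### B.2. Proof of Corollary 5.2

Let $z_i$ be the rows of $Z_t$, and let $\zeta$ be a standard logistic random variable. Then
$$\ln(1+e^u)=\mathbb E(u+\zeta)^+=\tfrac12\mathbb E|u+\zeta|+\tfrac12u .$$
Take $N_i(q,b)=\frac12\mathbb E|z_i^\top q+b\zeta|$ and $v_i(q,b)=\frac12z_i^\top q$. Jensen's inequality gives $|v_i|\le N_i$. Moreover,
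$$\sum_iN_i(q,1)\le F(q)-\tfrac12\mathbf 1^\top Z_tq .$$
We bound the last term in two ways:
$$-\mathbf 1^\top Z_tq\le\|(\hat Z_tq)^-\|_1\le\mu_t\|(\hat Z_tq)^+\|_1\le\mu_tF(q),$$
$$-\mathbf 1^\top Z_tq\le\|Z_t^\top\mathbf 1\|_\infty\|q\|_1\le\frac{\|Z_t^\top\mathbf 1\|_\infty}{\lambda}F(q).$$
Apply Theorem 5.1 with $\kappa=1+\frac12\min\{\mu_t,\|Z_t^\top\mathbf 1\|_\infty/\lambda\}$. ∎

## C. Proof for VRLR

*Proof of Theorem 6.1.* Write $X=X_t$, $M=X^\top X+\lambda I$ and $s_0=1+sd(X,\lambda)$. The first system, of kind Q, is
$$f_i(q,b)=(x_i^\top q-by_i)^2,\qquad G(q,b)=\sum_if_i(q,b)+\lambda\|q\|_2^2 .$$
Since $F(q)=G(q,1)$, any family that contains this system has $\mathcal P_t\subseteq\mathcal G$.

Let $\tau_i=\sup f_i/G$. Let $q^*$ minimize $F$, and put $r=Xq^*-y$. Substituting $q=v+bq^*$ gives
$$G=v^\top Mv+b^2F(q^*),\qquad f_i=(x_i^\top v+br_i)^2 .$$
By Cauchy–Schwarz, $\tau_i\le x_i^\top M^{-1}x_i+r_i^2/F(q^*)$, where the last term is omitted if $F(q^*)=0$. Hence $\sum_i\tau_i\le s_0$.

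The second system, of kind N on $\mathbb R$, has functions $u\mapsto\tau_i|u|$ and norm $s_0|u|$.

Let $w\ge0$ with $\|w-\mathbf 1\|_*\le1$. Then $\sum_iw_if_i\le2G$ and $\sum_iw_i\tau_i\le2s_0$. Since $\ln\det(I+Y)\le\mathrm{tr}\,Y$ for $Y\succeq0$, the first weighted budget is at most $\sum_iw_i\tau_i\le2s_0$. The second is at most $\ln3$. Theorem 4.3 now gives $\mathbb E|S_t|=O(s_0/\varepsilon^2)$.

For the second inequality, put $K_j=X^{(j)}X^{(j)\top}$ and $K=\sum_{j\le t}K_j$. Then
$$sd(X,\lambda)=\sum_{j\le t}\mathrm{tr}\big(K_j(K+\lambda I)^{-1}\big)\le\sum_{j\le t}\mathrm{tr}\big(K_j(K_j+\lambda I)^{-1}\big)=\sum_{j\le t}sd(X^{(j)},\lambda).$$

Finally, choose coordinates in which $G$ is the squared Euclidean norm and $f_i=\langle u_i,\cdot\rangle^2$. Then $\mathcal P_t$ consists of the vectors $(u_i^\top Qu_i)_i$ with $Q$ symmetric and of trace norm at most one. So both sides of (1) are semidefinite programs. ∎

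## D. Proofs of the Lower Bounds

*Proof of Proposition 7.1.* Andoni et al. (2014) show that for $\varepsilon>d^{-1/2}$, some graph on $d$ vertices needs $\Omega(d/\varepsilon^2)$ edges in every $(1+\varepsilon)$-approximate cut sparsifier. Take such a graph for accuracy $5\varepsilon$. Let $X$ be its signed incidence matrix, and let $y=0$.

At the indicator vector of a vertex set, the unpenalized loss equals the cut size, for both losses. The penalty is at most $1$. An $\varepsilon$-coreset therefore preserves every cut within a factor $1\pm2\varepsilon$, and after rescaling it is a $(1+5\varepsilon)$-approximate sparsifier. ∎

*Proof of Theorem 7.2.* Let $M=20T$. Take $n=kM$ points in $k$ groups of size $M$, and pair up the points within each group. For VRLog, the two points of a pair get opposite labels. For the other losses, $y=0$. Every feature will be the indicator of a union of pairs, so $Z_T^\top\mathbf 1=0$ for VRLog.

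Suppose that feature $c$ is the indicator of a set $A$. Every coreset for data containing this feature satisfies
$$\Big|\sum_{i\in A}w_i-|A|\Big|\le\tfrac12|A|+1.\tag{5}$$
For the squared and absolute losses, take $q=e_c$. For VRLog, add the guarantees at $q=Re_c$ and $q=-Re_c$, divide by $R$, and let $R\to\infty$.

The first client holds the $k$ group indicators. By (5), every weight at every time is at most $\frac32M+1\le2M$.

Client $t+1$ holds the indicator of the union $A$ of all pairs disjoint from $S_t$. If $|S_t|>n/4=5kT$, the bound already holds. Otherwise $|A|\ge n/2$, so by (5) the next coreset puts weight at least $n/4-1$ on $A$. This requires at least
$$\frac{n/4-1}{2M}\ge\frac k{10}$$
newly opened points. Summing over the $T-1$ arrivals gives the bound.

A deterministic algorithm can be simulated beforehand, so in that case the dataset is fixed in advance. ∎
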